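\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\db}{\mathbf{db}}
\newcommand{\rep}{\mathbf{r}}
\newcommand{\sep}{\mathbf{s}}
\newcommand{\Vars}{\mathsf{Vars}}
\newcommand{\Key}{\mathsf{KeyVars}}
\newcommand{\adom}{\mathsf{adom}}
\newcommand{\Ans}{\mathsf{Ans}}
\newcommand{\cgs}{\mathsf{cgs}}
\newcommand{\hcgs}{\mathsf{hcgs}}
\newcommand{\CERT}{\mathsf{CERTAINTY}}
\newcommand{\class}{\mathsf{sjfBCQ}_{1,\mathsf{A}}}

\title{Counting Instead of Pruning: A Short Proof of\\ Hannula's Theorem on Consistent Query Answering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hannula recently proved that consistent query answering has polynomial-time combined complexity for self-join-free Boolean conjunctive queries with unary primary keys, acyclic attack graphs, and closure generator size at most a constant $c$. We give a short, self-contained proof of this theorem. We cut the query into layers and, working backwards, tabulate the consistent answers of the part that remains after each layer. Every table is small because it is contained in the answers on a single repair, and every entry is verified by counting on a forest. The algorithm runs in time $N^{2c+O(1)}$ on inputs of size $N$. It needs none of the saturation, normalization, guarding, and pruning of the original proof. We also show that the problem becomes $\mathsf{coNP}$-hard if the bound on the closure generator size is replaced by closure treewidth at most one, with the other assumptions unchanged. Unless $\mathsf{P}=\mathsf{NP}$, this answers a question of Hannula in the negative.
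\end{abstract}

\section{Introduction}

A database that violates its primary keys can be made consistent by keeping one fact for each key value of each relation. The databases obtained in this way are its \emph{repairs}. Consistent query answering (CQA)~\cite{ABC99} asks for the answers that a query returns on all of them. For a fixed self-join-free Boolean conjunctive query, the complexity of CQA is governed by the \emph{attack graph} of the query. In particular, Koutris and Wijsen~\cite{KW17} showed that a first-order rewriting exists exactly when this graph is acyclic.

The quantifier depth of the rewriting grows with the query, so it does not yield a polynomial-time algorithm once the query is part of the input. Indeed, Hannula~\cite{Han26} showed that the combined complexity is $\Pi_2^{\mathsf P}$-complete even for self-join-free queries with unary keys and acyclic attack graphs. The main theorem of~\cite{Han26} says that, for these queries, polynomial time is restored by any constant bound on the \emph{closure generator size}. This is the least number of variables from which the key dependencies determine all the others. The proof transforms the query and the database by saturation, normalization, and four kinds of pruning steps, each of which must preserve a list of invariants. It takes more than sixty pages of appendices, and it is the only earlier proof that we know of.

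We show that these transformations can be avoided. The following example contains the two observations that replace them.

\begin{example}\label{ex:intro}
Consider the query
\[
q=\{R_1(\underline{x},y_1),\dots,R_k(\underline{x},y_k),\;
S(\underline{z},x,y_1,\dots,y_k),\;S'(\underline{z},x,y_1,\dots,y_k)\},
\]
with keys underlined. Its attack graph is acyclic, and $z$ determines every variable. Let $W$ be the set of values of $(x,y_1,\dots,y_k)$ for which the last two atoms can be satisfied in every repair. For a constant $a$, let $P_a$ be the set of tuples $(a,b_1,\dots,b_k)$ such that all the facts $R_j(\underline a,b_j)$ are in the database. The rewriting of $q$ asks whether $\emptyset\neq P_a\subseteq W$ for some $a$.

First, $W$ is small, however large $k$ is. Its tuples occur in every repair, and any one repair has at most one $S$-fact for each value of $z$. Second, although $P_a$ may be exponentially large, we need not list it. Its size is a product of $k$ block sizes, and $P_a\subseteq W$ holds exactly when that many tuples of $W$ belong to $P_a$.
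\end{example}

\noindent\textbf{Contributions.}
We reprove the main theorem of~\cite{Han26} in full, with running time $N^{2c+O(1)}$ (Theorem~\ref{thm:main}). The proof applies the two observations above once for each layer of the query. It consists of four short lemmas, all proved here, and one recurrence. The only queries that it considers are subqueries of the input with constants substituted for some variables.

Separately, we show that CQA is $\mathsf{coNP}$-hard for self-join-free queries with unary keys, acyclic attack graphs, and closure treewidth at most one (Proposition~\ref{prop:hard}). Whether the main theorem extends to bounded closure treewidth was left open in~\cite{Han26}.

\medskip\noindent\textbf{Related work.}
The closest work is~\cite{Han26}, to which the theorem and the parameter are due. Its algorithm, like ours, alternates an existential choice of a key value with a universal treatment of the variables that this value determines. It keeps the universal step small by pruning, whereas we carry that step out by counting.

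The existential step (Lemma~\ref{lem:exists}) is not new. It is a form of a lemma of Koutris and Wijsen~\cite[Lemma~4.4]{KW17}, which extends work of Wijsen~\cite{Wij12} and is also used in~\cite{Han26}. We include a proof, which follows their exchange argument and uses frugal repairs in the sense of~\cite{KS14,KW17}.

Fan et al.~\cite{FKOW23} compute consistent answers of subqueries bottom-up, for queries that have a pair-pruning join tree. Our queries need not have any join tree. Figueira et al.~\cite{FPSS23} give a simple fixpoint algorithm for CQA, but its exponent depends on the number of atoms. Evaluating a query on a consistent database by guessing a few values and following the keys is a special case of Adler's method~\cite{Adl08}. Counting the solutions of a forest-shaped join is standard (see, e.g.,~\cite{PS13}), and so is testing an inclusion by comparing two counts (see, e.g.,~\cite{SH85}).

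\section{Preliminaries}

A \emph{term} is a variable or a constant. An \emph{atom} has the form $F=R(\underline{t_0},t_1,\dots,t_\ell)$, where the $t_j$ are terms, not necessarily distinct, and $t_0$ is the \emph{key} of $F$. We write $\Vars(F)$ for the set of variables of $F$. The set $\Key(F)$ is $\{t_0\}$ if $t_0$ is a variable and is empty otherwise. The definition in~\cite{Han26} also admits keys of arity zero. These are covered by adding a key column that holds a fixed constant, which affects none of the notions below.

A \emph{query} is a finite set of atoms. All our queries are \emph{self-join-free}: distinct atoms have distinct relation names. A \emph{valuation over} a set of variables maps these variables to constants, and it is extended to atoms and queries in the usual way. The query $q_\alpha$ results from $q$ by substituting constants according to the valuation $\alpha$. We write $\theta|_B$ for the restriction of $\theta$ to $B$.

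\subsection{Databases and Repairs}

A \emph{fact} is an atom without variables. A \emph{database} $\db$ is a finite set of facts, and $\adom(\db)$ is the set of its constants. A \emph{block} is a maximal set of facts of $\db$ with the same relation name and the same key. A \emph{repair} is a subset of $\db$ with exactly one fact from each block. An \emph{embedding} of $q$ in a repair $\rep$ is a valuation $\theta$ over $\Vars(q)$ with $\theta(q)\subseteq\rep$. The query $q$ is \emph{certain} (in $\db$) if it has an embedding in every repair. For a class $\mathcal Q$ of queries, $\CERT(\mathcal Q)$ is the problem of deciding, given $\db$ and $q\in\mathcal Q$, whether $q$ is certain.

\subsection{Graphs and Closures}

\noindent\textbf{Closure generators.}
A set $X$ of variables is \emph{closed under} $q$ if $\Key(F)\subseteq X$ implies $\Vars(F)\subseteq X$ for all $F\in q$. The \emph{closure} $V^{+,q}$ is the least superset of $V$ that is closed under $q$. A set $V\subseteq\Vars(q)$ is a \emph{closure generator} of $q$ if $V^{+,q}=\Vars(q)$, and $\cgs(q)$ is the least size of such a set. The \emph{hyperclosure generator size} $\hcgs(q)$ is the least number of atoms of $q$ whose variables form a closure generator. The key variables of those atoms already form a closure generator, so $\cgs(q)\le\hcgs(q)$.

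\medskip\noindent\textbf{Attack graphs.}
Call two variables \emph{adjacent} if they occur together in an atom of $q$. For $F\in q$, let $F^{+,q}=\Key(F)^{+,q\setminus\{F\}}$. The atom $F$ \emph{attacks} a variable $y$ if some path of adjacent variables, possibly a single variable, leads from a non-key variable of $F$ to $y$ and avoids $F^{+,q}$. The \emph{attack graph} has an edge from $F$ to an atom $G\neq F$ if $F$ attacks a variable of $G$. It is computable in polynomial time. We write $\class$ for the class of self-join-free queries with unary keys whose attack graph is acyclic.

\section{Main Results}

The first statement of the following theorem is Theorem~3 of~\cite{Han26}.

\begin{theorem}[Main Theorem]\label{thm:main}
Fix $c\ge0$ and $\kappa\in\{\cgs,\hcgs\}$. If $\mathcal Q\subseteq\class$ and $\kappa(q)\le c$ for all $q\in\mathcal Q$, then $\CERT(\mathcal Q)$ is decidable in polynomial time. More precisely, one algorithm decides all instances with $q\in\class$ in time $N^{2\cgs(q)+O(1)}$, where $N$ is the size of $(\db,q)$ and the $O(1)$ term is an absolute constant.
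\end{theorem}

Closure treewidth relaxes closure generator size by asking for a small generator only for each bag of a tree decomposition. The theorem does not extend to this parameter unless $\mathsf P=\mathsf{NP}$.

\begin{proposition}\label{prop:hard}
Let $\mathcal Q$ be the class of queries in $\class$ of closure treewidth at most one. Then $\CERT(\mathcal Q)$ is $\mathsf{coNP}$-hard.
\end{proposition}

Proposition~\ref{prop:hard} is independent of the rest of the paper and is proved in Appendix~\ref{app:hard}. For Theorem~\ref{thm:main}, we fix an instance $(\db,q)$ of size $N$ with $q\in\class$, and put $c=\cgs(q)$. Attacks always refer to this query $q$, and repairs to this database $\db$.

\section{Layers and Tables}\label{sec:layers}

We partition $q$ into \emph{layers} $p_0,\dots,p_{m-1}$. Put $q_0=q$, and repeat the following while $q_i\neq\emptyset$.
\begin{itemize}[nosep]
\item Choose an atom $F_i\in q_i$ that has no incoming edge from $q_i$ in the attack graph. Such an atom exists by acyclicity.
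\item Start a list $p_i$ with $F_i$. As long as possible, append a further atom of $q_i$ whose key is a constant or a variable that already occurs in $p_i$.
\item Put $q_{i+1}=q_i\setminus p_i$.
\end{itemize}
The process ends with $q_m=\emptyset$ for some $m\le|q|$. Define
\[
X_i=\Vars(q\setminus q_i),\qquad B_i=X_i\cap\Vars(q_i),\qquad U_i=B_i\cup\Key(F_i),
\]
the last for $i<m$ only. Thus $B_i$ is the boundary between the first $i$ layers and the rest of the query. We record four properties, for $i<m$.
\begin{enumerate}[label=(P\arabic*),nosep]
\item\label{P1} The key of each atom of $p_i$ is a constant, belongs to $U_i$, or occurs earlier in $p_i$.
\item\label{P2} No atom of $q_i$ has its key in $X_i$.
\item\label{P3} No atom of $q_i$ attacks a variable of $\Key(F_i)$.
\item\label{P4} $(B_i\cup\Vars(p_i))\cap\Vars(q_{i+1})=B_{i+1}$.
\end{enumerate}
Property~\ref{P1} holds by construction, and \ref{P2} holds because each earlier layer was extended as far as possible. Property~\ref{P3} follows from the choice of $F_i$ and from $\Key(F_i)\subseteq F_i^{+,q}$. Property~\ref{P4} follows from $X_{i+1}=X_i\cup\Vars(p_i)$.

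The $i$th \emph{table} holds the consistent answers of $q_i$ on its boundary:
\[
W_i=\{\beta \mid \beta\text{ is a valuation over }B_i\text{ and }(q_i)_\beta\text{ is certain}\}.
\]
We have $B_0=B_m=\emptyset$. Hence $W_m$ consists of the empty valuation, and $q$ is certain if and only if $W_0\neq\emptyset$. In Example~\ref{ex:intro}, the layers are $\{R_1,\dots,R_k\}$ and $\{S,S'\}$, and $W_1$ is the set $W$.

A boundary may have many variables, but the tables are nevertheless small.

\begin{lemma}[Table Lemma]\label{lem:table}
For each $i<m$ and each repair $\rep$, there are at most $N^c$ embeddings of $q_i$ in $\rep$, and they can be listed in time $N^{c+O(1)}$. Consequently, $|W_i|\le N^c$.
\end{lemma}

\begin{proof}
Find a closure generator $V$ of $q$ of size $c$ by exhaustive search. Put $V_i=V\cap\Vars(q_i)$ and $Y=V_i^{+,q_i}$. The set $X_i\cup Y$ contains $V$, and it is closed under $q$. Indeed, atoms outside $q_i$ have all their variables in $X_i$, and an atom of $q_i$ whose key variables lie in $X_i\cup Y$ has them in $Y$ by~\ref{P2}. So $X_i\cup Y=\Vars(q)$. By~\ref{P2} again, $Y$ contains every key variable of $q_i$, and hence every variable of $q_i$. Thus $V_i$ is a closure generator of $q_i$.

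Now try each of the at most $N^c$ maps $V_i\to\adom(\db)$. Whenever the key of an atom of $q_i$ has a value, at most one fact of $\rep$ can be the image of that atom, and this fact forces the values of its other variables. Discard the map if the fact is missing or does not match. As $V_i$ generates $q_i$, all atoms are reached unless the map is discarded. So each map extends to at most one embedding, which we find in polynomial time.

Finally, every member of $W_i$ is the restriction of an embedding of $q_i$ in $\rep$.
\end{proof}

\section{Rooted Queries and Counting}

Call a query \emph{rooted} if its atoms are listed so that every key is a constant or occurs in an earlier atom. By~\ref{P1}, the query $(p_i)_\alpha$ is rooted for every valuation $\alpha$ over $U_i$. A rooted query has at most one embedding in each repair, since the images of its atoms are forced one after another. The next lemma checks all these embeddings against a table at once.

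\begin{lemma}[Counting Lemma]\label{lem:count}
Let $p$ be a rooted self-join-free query with unary keys, let $B\subseteq\Vars(p)$, and let $L$ be an explicitly given set of valuations $B\to\adom(\db)$. One can decide whether every repair admits an embedding $\theta$ of $p$ with $\theta|_B\in L$, in time $|L|+1$ times a fixed polynomial in the size of $(\db,p)$.
\end{lemma}

\begin{proof}
Let $G_1,\dots,G_k$ be the atoms of $p$ in order, with relation names $R_1,\dots,R_k$. A \emph{position} is an argument place of one of these atoms. The \emph{home} of a variable is the first position at which it occurs. If the key of $G_j$ is a variable, then its home lies in an earlier atom, which we call the \emph{parent} of $G_j$. As keys are unary, this makes the atoms a forest. Its roots are the atoms with constant keys.

\smallskip\noindent\textbf{Runs.}
Take a fresh constant $*$. For a constant $a$, let $C_j(a)$ be the block of $R_j$-facts with key $a$. If there is no such block, let $C_j(a)$ consist of the \emph{dummy} fact $R_j(*,\dots,*)$. A \emph{run} is a sequence $(A_1,\dots,A_k)$ with $A_j\in C_j(a_j)$ for all $j$. Here $a_j$ is the key of $G_j$ if $G_j$ is a root, and otherwise $a_j$ is the entry of the parent's fact at the home of that key.

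Every repair $\rep$ induces a run: for $j=1,\dots,k$, let $A_j$ be the member of $C_j(a_j)$ that lies in $\rep$ or is the dummy. Conversely, every run is induced by some repair, because its non-dummy facts have distinct relation names and so extend to a repair. By induction on $j$, a valuation $\theta$ embeds $p$ in $\rep$ if and only if the run induced by $\rep$ has no dummy and equals $(\theta(G_1),\dots,\theta(G_k))$. So the answer is ``yes'' if and only if every run meets the following conditions.
\begin{enumerate}[label=(\alph*),nosep]
\item For each position at which $p$ has a constant, the entry of the run is that constant.
\item For each position at which $p$ has a variable, the entries at this position and at the home of the variable form a pair in $\{(a,a)\mid a\in\adom(\db)\}$.
\item The entries at the homes of the variables of $B$ form a member of $L$.
\end{enumerate}
Note that (a) and (b) together exclude dummies.

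\smallskip\noindent\textbf{Counting.}
We have at most one condition per position, plus~(c). Each says that the entries at a tuple $\vec\pi$ of positions lie in an explicit set $T$. Let $\#(\vec\pi=\vec a)$ be the number of runs with entries $\vec a$ at $\vec\pi$, and let $\#$ be the number of all runs. Distinct tuples $\vec a$ count disjoint sets of runs. Hence all runs meet the condition if and only if
\[
\sum_{\vec a\in T}\#(\vec\pi=\vec a)=\#.
\]
It remains to count the runs with some prescribed entries, which we do from the leaves to the roots. Let $A$ be an $R_j$-fact of $\db$ or the dummy $R_j$-fact. Put $n_j(A)=0$ if $A$ violates an entry prescribed at a position of $G_j$. Otherwise, put
\[
n_j(A)=\prod_{G_h\text{ child of }G_j}\ \sum_{A'\in C_h(A[h])}n_h(A'),
\]
where $A[h]$ is the entry of $A$ at the home of the key of $G_h$. Then $n_j(A)$ counts the admissible choices of facts for the subtree of $G_j$ that have $A_j=A$. The required number is the product, over the roots $G_j$, of $\sum_{A\in C_j(a_j)}n_j(A)$. Each count is at most $(|\db|+1)^k$ and so has polynomially many bits.
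\end{proof}

\section{Variable Substitutions}

Two lemmas connect $W_i$ to $W_{i+1}$. The first says that one value for the key of $F_i$ serves all repairs. As noted in the introduction, it is essentially due to Koutris and Wijsen~\cite{Wij12,KW17}.

\begin{lemma}[Existential Substitution Lemma]\label{lem:exists}
Let $i<m$. Every $\beta\in W_i$ extends to a valuation $\alpha$ over $U_i$ such that $(q_i)_\alpha$ is certain.
\end{lemma}

\begin{proof}
In this proof, \emph{embedding} means an embedding of $q_i$ that extends $\beta$. For a repair $\rep$, let $\Ans(\rep)$ be the set of restrictions to $U_i$ of the embeddings in $\rep$. These sets are non-empty, and we must show that they have a common element.

\smallskip\noindent\textbf{Claim.}
\emph{Let $\theta$ be an embedding in $\rep$, let $F\in q_i$, and let $\rep'$ result from $\rep$ by replacing $\theta(F)$ with another fact of its block. Then $\Ans(\rep')\subseteq\Ans(\rep)$.}

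\smallskip
Let $\mu$ be an embedding in $\rep'$. By self-join-freeness, $\mu(G)\in\rep$ for all $G\in q_i\setminus\{F\}$. If also $\mu(F)\in\rep$, then $\mu|_{U_i}\in\Ans(\rep)$. So assume that $\mu(F)$ is the new fact. Then the set
\[
E=X_i\cup\{y\in\Vars(q_i)\mid\theta(y)=\mu(y)\}
\]
contains $\Key(F)$. Since both embeddings extend $\beta$, they agree on all of $E\cap\Vars(q_i)$. Moreover, $E$ is closed under $q\setminus\{F\}$. Indeed, atoms outside $q_i$ have their variables in $X_i$, and if $G\in q_i\setminus\{F\}$ has $\Key(G)\subseteq E$, then $\theta(G)$ and $\mu(G)$ are facts of $\rep$ from the same block and so coincide. Hence $\theta$ and $\mu$ agree on $F^{+,q}\cap\Vars(q_i)$.

Let $\nu$ agree with $\theta$ on the variables of $q_i$ attacked by $F$, and with $\mu$ on the others. Consider $G\in q_i$. If $G=F$ or $G$ contains a variable attacked by $F$, then every variable of $G$ is attacked by $F$ or lies in $F^{+,q}$, so $\nu(G)=\theta(G)\in\rep$. Otherwise, $\nu(G)=\mu(G)\in\rep$. Thus $\nu$ is an embedding in $\rep$, and $\nu|_{U_i}=\mu|_{U_i}$ by~\ref{P3}. This proves the claim.

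\smallskip
Let $M$ be inclusion-minimal among the sets $\Ans(\rep)$, and let $\sep$ be any repair. Among the repairs $\rep$ with $\Ans(\rep)=M$, choose one that shares the most facts with $\sep$. Suppose that an embedding in $\rep$ uses a fact outside $\sep$. Replace it with the fact of $\sep$ from the same block. By the claim and the minimality of $M$, the new repair $\rep'$ has $\Ans(\rep')=M$, contrary to the choice of $\rep$. So every embedding in $\rep$ is an embedding in $\sep$, and $M\subseteq\Ans(\sep)$. Any $\alpha\in M$ is as required.
\end{proof}

The second lemma removes the layer $p_i$ once its first key has a value.

\begin{lemma}[Universal Substitution Lemma]\label{lem:forall}
Let $i<m$, and let $\alpha$ be a valuation over $U_i$. Then $(q_i)_\alpha$ is certain if and only if the following holds.
\begin{quote}
$\mathsf{Test}_i(\alpha)$: for every repair $\rep$, some valuation $\theta$ over $B_i\cup\Vars(p_i)$ extends $\alpha$ and satisfies $\theta(p_i)\subseteq\rep$ and $\theta|_{B_{i+1}}\in W_{i+1}$.
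\end{quote}
\end{lemma}

\begin{proof}
($\Leftarrow$) Given a repair $\rep$, take $\theta$ as in the test. By the definition of $W_{i+1}$, the valuation $\theta|_{B_{i+1}}$ extends to an embedding of $q_{i+1}$ in $\rep$. By~\ref{P4}, this embedding is compatible with $\theta$. Their union embeds $q_i$ in $\rep$ and extends $\alpha$.

($\Rightarrow$) Given a repair $\rep$, take an embedding of $q_i$ in $\rep$ that extends $\alpha$, and let $\theta$ be its restriction to $B_i\cup\Vars(p_i)$. To show that $\theta|_{B_{i+1}}\in W_{i+1}$, let $\sep$ be any repair. Form the repair that agrees with $\rep$ on the relations of $p_i$ and with $\sep$ on all others. It admits an embedding $\mu$ of $q_i$ that extends $\alpha$. We have $\mu(p_i)\subseteq\rep$ and, by self-join-freeness, $\mu(q_{i+1})\subseteq\sep$. The rooted query $(p_i)_\alpha$ has only one embedding in $\rep$, so $\mu$ extends $\theta$. Thus $\theta|_{B_{i+1}}$ extends to an embedding of $q_{i+1}$ in $\sep$.
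\end{proof}

\section{Proof of Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\cgs(q)\le\hcgs(q)$, it suffices to prove the second statement. Compute the layers, and fix one repair $\rep_0$ by picking any fact from each block. We claim that, for every $i<m$,
\begin{equation}\label{eq:rec}
W_i=\bigl\{\,\theta|_{B_i}\ \bigm|\ \theta\text{ is an embedding of }q_i\text{ in }\rep_0\text{ and }\mathsf{Test}_i(\theta|_{U_i})\text{ holds}\,\bigr\}.
\end{equation}
If $\mathsf{Test}_i(\theta|_{U_i})$ holds, then $\theta|_{B_i}\in W_i$ by Lemma~\ref{lem:forall}. Conversely, let $\beta\in W_i$, and extend it to $\alpha$ as in Lemma~\ref{lem:exists}. Since $(q_i)_\alpha$ is certain, $\alpha$ extends to an embedding of $q_i$ in $\rep_0$, and $\mathsf{Test}_i(\alpha)$ holds by Lemma~\ref{lem:forall}. This proves~\eqref{eq:rec}.

The algorithm starts from $W_m$, computes $W_{m-1},\dots,W_0$ by~\eqref{eq:rec}, and accepts if and only if $W_0\neq\emptyset$. Given $W_{i+1}$, it decides $\mathsf{Test}_i(\alpha)$ by applying Lemma~\ref{lem:count} to
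\[
p=(p_i)_\alpha,\qquad B=B_{i+1}\setminus U_i,\qquad
L=\{\gamma|_B\mid\gamma\in W_{i+1}\text{ agrees with }\alpha\text{ on }B_{i+1}\cap U_i\}.
\]
Here $p$ is rooted by~\ref{P1}, and $B\subseteq\Vars(p)$ by~\ref{P4}.

There are at most $N$ layers. By Lemma~\ref{lem:table}, each requires at most $N^c$ tests, and each test has $|L|\le N^c$ and so takes time $N^{c+O(1)}$. The total time, including the listing of embeddings and the removal of duplicates from the tables, is $N^{2c+O(1)}$.
\end{proof}

\section{Conclusion}

For self-join-free queries with unary keys, acyclic attack graphs, and bounded closure generator size, CQA reduces to the recurrence~\eqref{eq:rec}. The proof shows what each hypothesis is for. Acyclicity is used only to choose the first atom of each layer. The bound on the closure generator size is used only to limit the number of embeddings in one repair. Unary keys give~\ref{P2} and turn each layer into a forest, and self-join-freeness lets the relations be repaired independently.

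We do not know whether the exponent $2c$ can be lowered to $c$, or how far the method extends to queries with cyclic attack graphs.

\begin{thebibliography}{99}

\bibitem{Adl08}
I.~Adler. Tree-width and functional dependencies in databases. In \emph{PODS}, 2008.

\bibitem{ABC99}
M.~Arenas, L.~Bertossi, and J.~Chomicki. Consistent query answers in inconsistent databases. In \emph{PODS}, 1999.

\bibitem{FKOW23}
Z.~Fan, P.~Koutris, X.~Ouyang, and J.~Wijsen. LinCQA: Faster consistent query answering with linear time guarantees. \emph{Proc. ACM Manag. Data}, 1(1), 2023. arXiv:2208.12339.

\bibitem{FPSS23}
D.~Figueira, A.~Padmanabha, L.~Segoufin, and C.~Sirangelo. A simple algorithm for consistent query answering under primary keys. In \emph{ICDT}, 2023. arXiv:2301.08482.

\bibitem{Han26}
M.~Hannula. Getting to the root: A combined complexity perspective on consistent query answering. arXiv:2608.03477, 2026.

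\bibitem{KS14}
P.~Koutris and D.~Suciu. A dichotomy on the complexity of consistent query answering for atoms with simple keys. In \emph{ICDT}, 2014. arXiv:1212.6636.

\bibitem{KW17}
P.~Koutris and J.~Wijsen. Consistent query answering for self-join-free conjunctive queries under primary key constraints. \emph{ACM Trans. Database Syst.}, 42(2):9:1--9:45, 2017.

\bibitem{PS13}
R.~Pichler and S.~Skritek. Tractable counting of the answers to conjunctive queries. \emph{J. Comput. Syst. Sci.}, 79(6), 2013.

\bibitem{SH85}
R.~E. Stearns and H.~B. Hunt~III. On the equivalence and containment problems for unambiguous regular expressions, regular grammars and finite automata. \emph{SIAM J. Comput.}, 14(3), 1985.

\bibitem{Wij12}
J.~Wijsen. Certain conjunctive query answering in first-order logic. \emph{ACM Trans. Database Syst.}, 37(2), 2012.

\end{thebibliography}

\appendix

\section{Hardness Proof with Bounded Closure Treewidth}\label{app:hard}

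A \emph{tree decomposition} of $q$ is a tree whose nodes carry sets of variables, called \emph{bags}. The variables of each atom must lie together in some bag, and the bags containing any given variable must form a subtree. The \emph{closure treewidth} of $q$ is at most $w$ if, in some tree decomposition, every bag is contained in $V^{+,q}$ for a set $V$ of at most $w$ variables that may depend on the bag~\cite{Adl08,Han26}. The reduction below borrows the device of duplicated atoms from the hardness proofs in~\cite{Han26}.

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
We reduce from the $\mathsf{coNP}$-complete problem of deciding whether a formula $\varphi=D_1\lor\dots\lor D_\ell$ in disjunctive normal form over $x_1,\dots,x_k$ is a tautology. With $d$ a constant, let
\[
q=\{R_j(\underline d,x_j),\ S_j(\underline{z_j},x_j,y),\ S'_j(\underline{z_j},x_j,y)\mid 1\le j\le k\}.
\]
The bags $\{z_j,x_j,y\}$, arranged in a path, form a tree decomposition, and the $j$th bag lies in the closure of $\{z_j\}$. So the closure treewidth is at most one. The atoms $S_j$ and $S'_j$ attack nothing, since each has all its variables determined from its key by the other. For $h\neq j$, the atom $R_h$ does not attack $R_j$, since $x_j\in R_h^{+,q}$. Hence the attack graph is acyclic.

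The database contains $R_j(\underline d,0)$ and $R_j(\underline d,1)$ for all $j$. For $b\in\{0,1\}$ and $1\le t\le\ell$, it also contains $S_j(\underline{(b,t)},b,t)$ and $S'_j(\underline{(b,t)},b,t)$ whenever setting $x_j=b$ falsifies no literal of $D_t$. Here $(b,t)$ is a single constant. Only the $R_j$-blocks have more than one fact, so repairs correspond to truth assignments. A repair admits an embedding of $q$ with $y\mapsto t$ if and only if its assignment falsifies no literal of $D_t$. Thus $q$ is certain if and only if $\varphi$ is a tautology.
\end{proof}

\end{document}
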